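# A PRECISION BARRIER FOR SEMIDEFINITE RELAXATIONS OF PROBLEMS WITH TWO QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic minimization over one ellipsoid is a small semidefinite program. Over the intersection of two ellipsoids it can still be solved with tolerance $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$. We prove that semidefinite relaxations whose feasible region does not depend on the objective cannot match this in general. Suppose that the boundaries of the two ellipsoids cross, and that some linear combination of their quadratic parts has at least 66 positive and 66 negative eigenvalues. Then every such relaxation with error $\varepsilon$ has size at least $c\,\varepsilon^{-1/280}$, where $c>0$ depends on the ellipsoids. The eigenvalue condition holds for almost all pairs in dimension $n\ge132$. The bound follows from a general criterion that involves the curvature of the feasible set at one point. It also applies to general quadratic objectives over the orthogonality model behind the spectral bounds for graph partitioning, with at least three parts and 67 vertices. In both applications, completely positive relaxations of order $O(\log^2(1/\varepsilon))$ exist.

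**Key words.** semidefinite programming, copositive programming, extension complexity, two-trust-region problem, S-lemma, graph partitioning

**AMS subject classifications.** 90C22, 90C20, 90C26, 68Q17

## 1. Introduction

Let $F\subset\mathbb R^n$ be nonempty and compact. We study the family of problems

$$(\mathrm{QP})\qquad \min\ f(x)\quad\text{such that } x\in F,$$

where $F$ is fixed and $f$ ranges over all *quadratics*, that is, polynomials of degree at most two. We write $\|f\|$ for the Euclidean norm of the coefficient vector of $f$.

A *semidefinite relaxation of size $r$* consists of

- the intersection $\mathcal K$ of the cone of positive semidefinite $r\times r$ matrices with an affine subspace,
- a matrix $Y_x\in\mathcal K$ for each $x\in F$,
- an affine function $\tilde f$ for each quadratic $f$, with $\tilde f(Y_x)=f(x)$ for all $x\in F$.

The relaxation has *error* $\varepsilon$ if

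$$\inf_{\mathcal K}\tilde f\ \ge\ \min_F f-\varepsilon\|f\|\qquad\text{for every quadratic } f.$$

The least size of a relaxation with error $\varepsilon$ is denoted by $\sigma(F,\varepsilon)$.

REMARK 1. *The definition allows arbitrary auxiliary variables, real coefficients and cutting planes. Linear inequalities count as diagonal blocks. The one restriction is that $\mathcal K$ must not depend on $f$. An affine isomorphism of $F$ changes errors by at most a constant factor. Approximating $\operatorname{conv}\{(x,xx^T):x\in F\}$ from outside by a polytope shows that, for fixed $F$, the size $\sigma(F,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

Our starting point is a theorem of Povh and Rendl [24]. The spectral bound of Helmberg et al. [19] for partitioning a graph into three parts minimizes a quadratic under orthogonality constraints. Povh and Rendl proved that this bound is the value of a semidefinite program of order three times the number of vertices. Their aim was a convex form of the spectral model that can be refined, for example by sign constraints. Their proof, like that of Anstreicher and Wolkowicz [2] for quadratic assignment, uses the Kronecker structure of the objective. Multipliers for additional constraints destroy this structure. So one would like a small semidefinite program that represents the orthogonality constraints for every objective, at least to high accuracy.

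For two parts the model is a sphere, and the S-lemma [23] provides such a program. For three parts it has three quadratic equations. The basic case in between is that of two quadratic constraints. For two ellipsoids this is the Celis–Dennis–Tapia (CDT) or two-trust-region problem [13]. Bienstock [4] showed that it can be solved, with tolerance $\varepsilon$ in feasibility and optimality, in time polynomial in the input size and $\log(1/\varepsilon)$. Increasingly strong semidefinite relaxations have been proposed for it [1, 10], for products of two ellipsoids [11], and for orthogonality constraints [12]. Exact ones are known in special cases, such as two balls [9] and homogeneous objectives on $3\times2$ matrices with orthonormal columns [30].

Exactness is more than an algorithm needs. The disc has no exact linear description, yet it has linear relaxations of size $O(\log(1/\varepsilon))$ [3]. The matrix logarithm has similarly efficient semidefinite approximations [16]. The computational question is therefore whether $\sigma(F,\varepsilon)$ is polynomial in $\log(1/\varepsilon)$. We show that this already fails for two constraints. Our results are the following.

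(i) Suppose that $F$ lies in a ball and contains a smooth submanifold $M$ of the bounding sphere, which is exposed in the sense of section 3. If some second fundamental form of $M$ at an exposed point has 64 positive and 64 negative eigenvalues, then $\sigma(F,\varepsilon)\ge c\,\varepsilon^{-1/280}$ (Theorem 2). The proof occupies section 4. One consequence is a quantitative converse of the S-lemma, up to bounded rank (Corollary 3).

(ii) The same bound holds for a ball and one further quadratic constraint, under a crossing condition and an eigenvalue condition (Theorem 9). This covers almost all pairs of ellipsoids with crossing boundaries in dimension at least 132. For each such pair, $L$ bits of accuracy require size $2^{\Theta(L)}$. The number of constraints is the least possible.

(iii) The bound holds for general quadratic objectives over the spectral partitioning model with at least three parts and 67 vertices (Corollary 10). In contrast, completely positive matrices of order $O(\log^2(1/\varepsilon))$ suffice for this model and for the sets in (ii) (Proposition 11).

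Two lines of earlier work are close to ours. Scheiderer [27] found convex semialgebraic sets with no exact semidefinite description, and further examples appear in [6, 15]. These results give no rate in $\varepsilon$. Lee, Raghavendra, and Steurer [21] proved superpolynomial size bounds for combinatorial problems, in the model of relaxation used here. Recent work gives exponential bounds, including one for matching [20, 22, 31], and bounds for separable states [17]. Those results concern families of growing dimension, whereas our set is fixed and has only two constraints.

We also borrow several ideas. Rescaling near a smooth point comes from [27]. Averaging a factorization until it is nearly polynomial goes back to Razborov [25] and is central to [21]. Our smoothing estimate is a standard $TT^*$ argument [28]. Stengle [29] showed that a nearly singular multiplier forces sums of squares of high degree. The new step is to extract from an arbitrary relaxation a matrix of multipliers that is both diagonally dominant and close to a matrix of small rank.

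**1.1. Notation.** The cone of positive semidefinite matrices of order $r$ is $\mathcal S_r^+$, and $\langle A,B\rangle=\operatorname{trace}(A^TB)$. We write $|x|$ for the Euclidean norm of a vector and $\|A\|$ for the Frobenius norm of a matrix. Submanifolds are smooth and embedded. Expectation over a variable $a$ is denoted by $\mathbb E_a$. The letter $C$ and the $O$-notation stand for constants that may depend on $F$ and on the geometric data attached to it. They never depend on $\varepsilon$, on the relaxation, or on the indices $i,j$.

## 2. Relaxations as smooth factorizations

We first replace a relaxation by a bounded factorization. The first two steps of the proof are due to Gouveia, Parrilo, and Thomas [18] and to Briët, Dadush, and Pokutta [7].

LEMMA 1. *Let $F$ have a relaxation of size $r$ and error $\varepsilon>0$, and put $R=r+1$. Let $\mathcal T$ and $\mathcal B$ be cubes centered at the origin. Let $x_1,\dots,x_N:\mathcal T\to F$ be continuous. For $1\le j\le N$, let $f_{j,\beta}$ be quadratics that depend continuously on $\beta\in\mathcal B$ and are nonnegative on $F$. Suppose that $L>0$ and*

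$$\|f_{j,\beta}\|\le L,\qquad f_{j,\beta}(x_i(t))+\varepsilon L\le H .$$

*Then there are $C^\infty$ maps $A_i,B_j$ into $\mathcal S_R^+$, vanishing outside $2\mathcal T$ and $2\mathcal B$ respectively, such that $\operatorname{trace}A_i\le R$, $\operatorname{trace}B_j\le H$, and*

$$|\langle A_i(t),B_j(\beta)\rangle-f_{j,\beta}(x_i(t))|\le2\varepsilon L\qquad(t\in\mathcal T,\ \beta\in\mathcal B).$$

*Proof.* Restrict $t$ and $\beta$ to finite nets. After passing to the smallest face of $\mathcal S_r^+$ that contains $\mathcal K$, we may assume that $\mathcal K$ contains a positive definite matrix. Each function $\tilde f_{j,\beta}+\varepsilon L$ is nonnegative on $\mathcal K$. By strong duality it equals $\langle B,\cdot\rangle+c$ there, with $B\succeq0$ and $c\ge0$. Append a diagonal entry $1$ to $Y_{x_i(t)}$ and a diagonal entry $c$ to $B$. This gives positive semidefinite matrices of order at most $R$ with

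$$\langle A_i(t),B_j(\beta)\rangle=f_{j,\beta}(x_i(t))+\varepsilon L .$$

Compress all matrices to the sum of the ranges of the $A_i(t)$. Let $A_*$ have maximal determinant in the convex hull of the $A_i(t)$. It is positive definite. Applying a congruence to the $A_i(t)$ and the inverse congruence to the $B_j(\beta)$, we may assume $A_*=I$. The first order optimality condition gives $\operatorname{trace}(A_i(t)-I)\le0$. Moreover, $\operatorname{trace}B_j(\beta)=\langle A_*,B_j(\beta)\rangle\le H$. Pad all matrices with zeros to order $R$.

Finally, interpolate with smooth nonnegative weights that are supported near the net points and whose sum is at most $1$ everywhere and equal to $1$ on the cube. This preserves semidefiniteness and the trace bounds. By uniform continuity, the additional error is at most $\varepsilon L$ if the nets are fine enough. ∎

The lemma gives no control over the derivatives of $A_i$ and $B_j$. That will come from averaging.

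## 3. A curvature criterion

Let $M\subset F$ be a submanifold, $p\in M$, and $T$ the tangent space at $p$. Near $p$ we parametrize $M$ as a graph over $T$:

$$\chi(\tau)=p+\tau+O(|\tau|^2),\qquad \chi(\tau)-p-\tau\perp T,\qquad\tau\in T.$$

For a normal vector $\nu\perp T$, the *second fundamental form* $\mathrm{II}_\nu$ is the quadratic form on $T$ defined by

$$\nu^T(\chi(\tau)-p)=\mathrm{II}_\nu(\tau)+O(|\tau|^3).\tag{1}$$

We call $M$ *exposed at $p$* if there is a quadratic $h$ such that

$$h\ge0\text{ on }F,\qquad h=0\text{ on }M,\qquad \operatorname{dist}(x,M)^2\le h(x)\ \text{ for } x\in F\text{ near }p.\tag{2}$$

If $F$ and $M$ coincide near $p$, we can take $h=0$. The main result of the paper is the following.

THEOREM 2. *Let $F$ be a compact subset of the unit ball. Let $M\subset F$ be a submanifold of the unit sphere that is exposed at $p$. Suppose that, for some normal vector $\nu$ at $p$, the form $\mathrm{II}_\nu$ has at least 64 positive and 64 negative eigenvalues. Then there is $c>0$ such that*

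$$\sigma(F,\varepsilon)\ge c\,\varepsilon^{-1/280}\qquad(0<\varepsilon\le1).$$

All second fundamental forms of a round sphere are multiples of the identity. The theorem shows that this property is necessary, up to bounded rank, for even an approximate version of the S-lemma.

COROLLARY 3. *Let $M$ be a compact submanifold of the unit sphere with $\sigma(M,\varepsilon)=\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Then every second fundamental form of $M$, at every point, differs from a multiple of the identity by a form of rank at most 126.*

*Proof.* The vector $p$ is normal at $p$, and $\mathrm{II}_{\nu+2\theta p}(\tau)=\mathrm{II}_\nu(\tau)-\theta|\tau|^2$. We may assume $\dim M\ge127$. If the 64th smallest eigenvalue of $\mathrm{II}_\nu$ were less than the 64th largest, a number $\theta$ between them would make Theorem 2 applicable. So all but at most 126 eigenvalues coincide. ∎

The proof of Theorem 2 is built on the implication

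$$z>0,\quad y^2=z(z-2\delta)\quad\Longrightarrow\quad z-2\delta\ge0.\tag{3}$$

To prove (3), one multiplies the equation by $1/z$. The ball supplies many affine functions $z_j\ge\delta$, each of which is small only near its own boundary point $p_j$. The matrix of reciprocals $1/z_j(p_i)$ is diagonally dominant, so it has large rank.

We will show that every accurate relaxation contains a matrix of this kind. The form $\mathrm{II}_\nu$ supplies the equation in (3). It does so in many equivalent ways (subsection 4.1), and averaging over them makes any factorization nearly polynomial in $y$ and $z$ (subsection 4.2). Subsection 4.3 turns (3) into valid inequalities for $F$, and subsection 4.4 recovers the multipliers.

## 4. Proof of Theorem 2

**4.1. Squaring a concealed number.** Put $d=31$. For $t=(\alpha,a,b)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, let

$$q(t)=\alpha^2+a^Tb .$$

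This form has signature $(32,31)$. A *parameter* is a tuple $\beta=(\gamma,c,u,S)$, where $\gamma\in\mathbb R$, $c,u\in\mathbb R^d$, and $S$ is a skew-symmetric $d\times d$ matrix. We identify $S$ with its entries above the diagonal and write $\omega=(u,S)$. Each parameter defines three affine functions of $t$:

$$\begin{aligned}\ell_\beta(t)&=\alpha-\gamma+u^Ta,\\ \rho_\beta(t)&=b-c-(2\ell_\beta(t)-u^Ta)u-Sa,\\ \kappa_\beta(t)&=\gamma^2-2\alpha\gamma-c^Ta .\end{aligned}$$

For $s\in\mathbb R$ we also put

$$\Phi(s,a,\omega)=\big(s-u^Ta,\ (2s-u^Ta)u+Sa\big)\in\mathbb R^{d+1}.$$

LEMMA 4. (a) *We have $q(t)+\kappa_\beta(t)=\ell_\beta(t)^2+a^T\rho_\beta(t)$.*

(b) *The equations $\ell_\beta(t)=s$ and $\rho_\beta(t)=0$ hold if and only if $(\alpha,b)-(\gamma,c)=\Phi(s,a,\omega)$.*

*Proof.* For (a), use $a^TSa=0$ and $(2\ell_\beta-u^Ta)\,u^Ta=\ell_\beta^2-(\alpha-\gamma)^2$. Part (b) restates the definitions. ∎

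We can solve the equations in (b) from either side. Given $s,a,\beta$, let $t[s,a,\beta]$ be the solution with $(\alpha,b)=(\gamma,c)+\Phi(s,a,\omega)$. Given $s,\omega,t$, let $\beta[s,\omega,t]$ be the solution with $(\gamma,c)=(\alpha,b)-\Phi(s,a,\omega)$. If all coordinates of the given data lie in $[-1,1]$, then all coordinates of these solutions lie in $[-70,70]$.

**4.2. Smoothing.** We now make $t$ and $\beta$ random. The vector $a$ has a fixed $C^\infty$ density $\psi$ supported in $[-1,1]^d$. All other coordinates of $t$ and $\beta$ are uniform on $[-1,1]$, independent of each other and of $a$.

LEMMA 5. *Let $A(t)$ and $B(\beta)$ be $C^\infty$ functions with values in a Euclidean space. Suppose that they have norm at most $1$ and vanish whenever some coordinate lies outside $[-140,140]$. Then for $|s|\le1$ and $0\le k\le15$,*

$$\mathbb E_\beta\big\|\partial_s^k\,\mathbb E_aA(t[s,a,\beta])\big\|^2\le C,\qquad \mathbb E_t\big\|\partial_s^k\,\mathbb E_\omega B(\beta[s,\omega,t])\big\|^2\le C .$$

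*The constant does not depend on $A$, on $B$, or on the dimension of the Euclidean space.*

*Proof.* For $\xi=(\xi_0,\zeta)\in\mathbb R\times\mathbb R^d$, define an operator from $L^2(a)$ to $L^2(\omega)$ by

$$(K_\xi g)(\omega)=\mathbb E_a\,e^{\mathrm i\xi^T\Phi(s,a,\omega)}g(a).$$

We claim that

$$\|K_\xi\|_{\mathrm{op}}^2\le C(1+|\xi|)^{-30}.\tag{4}$$

The norm is at most $1$, so assume $|\xi|\ge1$. We have

$$\xi^T\Phi=s(\xi_0+2\zeta^Tu)-a^T\varphi(\omega),\qquad \varphi(\omega)=(\xi_0+\zeta^Tu)u+S\zeta .$$

Hence the kernel of $K_\xi K_\xi^*$ has modulus $|\hat\psi(\varphi(\omega)-\varphi(\omega'))|$. Since $\hat\psi$ decays rapidly, Schur's test gives

$$\|K_\xi\|_{\mathrm{op}}^2\le C\sup_{\eta\in\mathbb R^d}\ \mathbb E_\omega\prod_{l=1}^d\frac1{1+(\varphi_l(\omega)-\eta_l)^2}.\tag{5}$$

Suppose first that $|\xi_0|\le4d\max_l|\zeta_l|$, and let the maximum be attained at $l=d$. Condition on everything except $S_{1d},\dots,S_{d-1,d}$. Then $\varphi_1,\dots,\varphi_{d-1}$ are independent and uniform on intervals of length $2|\zeta_d|$. So (5) is at most $C|\zeta_d|^{-(d-1)}\le C|\xi|^{-30}$.

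Otherwise, condition on $S$. On the cube $[-1,1]^d$, the derivative of $u\mapsto\varphi$ differs from $\xi_0I$ by at most $2|\zeta||u|\le|\xi_0|/2$ in operator norm. So this map is injective, and its Jacobian determinant has modulus at least $(|\xi_0|/2)^d$. The density of $\varphi$ is therefore at most $C|\xi|^{-d}$, and (4) follows again.

For the first assertion, bound the expectation over $(\gamma,c)$ by the integral over $\mathbb R^{d+1}$, and apply Plancherel's theorem in these variables. Let $\hat A(\xi,a)$ be the Fourier transform of $A$ in $(\alpha,b)$. The transform of $\partial_s^k\mathbb E_aA(t[s,a,\beta])$ is

$$\big(\mathrm i(\xi_0+2\zeta^Tu)\big)^k\,\big(K_\xi\hat A(\xi,\cdot)\big)(\omega).$$

The first factor is $O(|\xi|^k)$, and $2k\le30$. Apply (4) to each component of $\hat A$ and sum. The expectation in question is then at most

$$C\int\mathbb E_a\|\hat A(\xi,a)\|^2\,d\xi\le C,$$

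by Plancherel's theorem and the assumptions on $A$.

For the second assertion, take the Fourier transform in $(\alpha,b)$. The result is $K_\xi^*$ applied to $(-\mathrm i(\xi_0+2\zeta^Tu))^k\hat B(\xi,\omega)$, where $\hat B$ is the transform of $B$ in $(\gamma,c)$. The same estimate applies. ∎

**4.3. Feasible points and valid inequalities.** It is enough to prove Theorem 2 for small $\varepsilon$. Put

$$\delta=\varepsilon^{1/35},\qquad N=\lfloor\delta^{-1/4}/5\rfloor,\qquad v_i=5i\sqrt\delta\quad(1\le i\le N).$$

By assumption, $T$ has a subspace on which $\mathrm{II}_\nu$ has signature $(64,64)$. Split off a plane of signature $(1,1)$ and choose an isotropic unit vector $e$ in it. The rest has signature $(63,63)$, which is also the signature of $q(t)-q(t')$. Hence there is a linear map $E$ such that $(v,t,t')\mapsto ve+E(t,t')\in T$ is injective and

$$\mathrm{II}_\nu(ve+E(t,t'))=q(t)-q(t').\tag{6}$$

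Fix a complement $T''$ of the image in $T$, and let $P_T$ be the orthogonal projection onto $T$. We define affine functions $v,t,t',\tau'',w$ of $x\in\mathbb R^n$ by

$$P_T(x-p)=\delta^6ve+\delta^7E(t,t')+\tau'',\quad \tau''\in T'',\qquad w=\delta^{-14}\nu^T(x-p).$$

Let $\mathcal T$ be the cube of pairs $(t,t')$ with all coordinates in $[-70,70]$, and let $\mathcal B$ be the corresponding cube of pairs $(\beta,\beta')$. Our feasible points are

$$x_i(t,t')=\chi\big(\delta^6v_ie+\delta^7E(t,t')\big)\in M,\qquad (t,t')\in\mathcal T .$$

Put $p_j=x_j(0,0)$ and $z_j(x)=\delta+2\delta^{-12}(1-p_j^Tx)$. Since $|p_j|=1$,

$$z_j(x)\ge\delta+\delta^{-12}|x-p_j|^2\quad\text{on }F,\text{ with equality on }M.\tag{7}$$

For $(\beta,\beta')\in\mathcal B$, consider the following affine functions of $x$:

$$y=\ell_\beta(t),\qquad z=\ell_{\beta'}(t'),\qquad \rho=\rho_\beta(t),\qquad\rho'=\rho_{\beta'}(t'),$$

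$$\Gamma=w+\kappa_\beta(t)-\kappa_{\beta'}(t')+2\delta z .$$

With $t'=(\alpha',a',b')$, Lemma 4(a) gives

$$\Gamma=y^2-z(z-2\delta)+\big(w-q(t)+q(t')\big)+a^T\rho-a'^T\rho'.\tag{8}$$

Our objectives are the quadratics

$$\begin{aligned}f_{j,\beta,\beta'}={}&z-\tfrac74\delta+20\delta^{-3}\Gamma^2+6\delta^{-1}(z-z_j)^2\\&+\delta^{-5}\big(|\rho|^2+|\rho'|^2\big)+\delta^{-33}\big(|\tau''|^2+h\big).\end{aligned}\tag{9}$$

LEMMA 6. *For small $\delta$, every $f_{j,\beta,\beta'}$ is nonnegative on $F$.*

*Proof.* Suppose that (9) is negative at $x\in F$. Its last four terms are nonnegative, so $z<\frac74\delta$. If $z\le\delta/2$, then $z_j-z\ge\delta-z\ge\delta/2$, and

$$6\delta^{-1}(z-z_j)^2\ge3(\delta-z)\ge2\delta-z,$$

which would make (9) positive. Hence

$$\tfrac12\delta<z<\tfrac74\delta,\tag{10}$$

and each of the last four terms of (9) is less than $2\delta$. In particular,

$$z_j<3\delta,\qquad |\rho|,|\rho'|=O(\delta^3),\qquad|\tau''|=O(\delta^{17}),\qquad h(x)=O(\delta^{34}).$$

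By (7) we have $|x-p_j|=O(\delta^{13/2})$, and so $|x-p|=O(\delta^6)$. The functions $t,t'$ vanish at $p_j$, which gives $|t|,|t'|=O(\delta^{-1/2})$ at $x$.

By (2), some point $\chi(\tau)\in M$ lies within $O(\delta^{17})$ of $x$. It satisfies

$$\tau=\delta^6ve+\delta^7E(t,t')+O(\delta^{17}),\qquad|\tau|=O(\delta^6).$$

Now (1) and (6) give $w=q(t)-q(t')+O(\delta^3)$. From (8) and (10) we obtain

$$\Gamma\ge z(2\delta-z)-O(\delta^{5/2})\ge\tfrac7{16}\delta^2-O(\delta^{5/2})\ge\tfrac13\delta^2 .$$

Thus $20\delta^{-3}\Gamma^2>2\delta$, a contradiction. ∎

Next we evaluate the objectives at our feasible points. Put

$$z_{ij}=\delta+(v_i-v_j)^2=\delta\big(1+25(i-j)^2\big),\qquad \eta_{ij}=z_{ij}(z_{ij}-2\delta).$$

Then $z_{ij}\le\sqrt\delta$ and $|\eta_{ij}|\le\delta$. Define the univariate quadratics

$$g_{ij}(\eta)=z_{ij}-\tfrac74\delta+20\delta^{-3}(\eta-\eta_{ij})^2 .$$

LEMMA 7. *Uniformly on $\mathcal T\times\mathcal B$, we have $\|f_{j,\beta,\beta'}\|=O(\delta^{-33})$ and $f_{j,\beta,\beta'}(x_i(t,t'))=O(\delta^{-5})$. If $\rho=\rho'=0$, $|y|\le\sqrt\delta$, and $z=z_{ij}$ at $x_i(t,t')$, then*

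$$f_{j,\beta,\beta'}(x_i(t,t'))=g_{ij}(y^2)+O(\delta^{3/2}).$$

*Proof.* The coefficients of $t,t'$ are $O(\delta^{-7})$, those of $z_j$ are $O(\delta^{-12})$, and those of $w$ are $O(\delta^{-14})$. This gives the first bound.

At $x_i(t,t')$ we have $\tau''=0$ and $h=0$. By (1) and (6), $w=q(t)-q(t')+O(\delta^4)$ there. Moreover,

$$x_i(t,t')-p_j=\delta^6(v_i-v_j)e+O(\delta^7),\qquad|v_i-v_j|\le\delta^{1/4},$$

so (7) gives $z_j=z_{ij}+O(\delta^{5/4})$. The second bound follows.

Under the additional assumptions, (8) gives $\Gamma=y^2-\eta_{ij}+O(\delta^4)$, where $|y^2-\eta_{ij}|\le2\delta$. Replacing $\Gamma$ by $y^2-\eta_{ij}$ therefore changes (9) by $O(\delta^2)$. The term $6\delta^{-1}(z-z_j)^2$ is $O(\delta^{3/2})$. ∎

**4.4. Recovering the multipliers.** Take a relaxation of size $r$ and error $\varepsilon=\delta^{35}$, and put $R=r+1$. We may assume

$$R\le\delta^{-1/8},\tag{11}$$

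since otherwise the bound of the theorem already holds.

LEMMA 8. *There are smooth maps $\bar A_i,\bar B_j:[-1,1]\to\mathcal S_R^+$ such that*

$$\|\bar A_i^{(k)}\|\le C\delta^{-1/4},\qquad\|\bar B_j^{(k)}\|\le C\delta^{-41/8}\quad(0\le k\le14),\qquad\operatorname{trace}\bar B_j\le C\delta^{-5}\tag{12}$$

*on $[-1,1]$, and*

$$\langle\bar A_i(y),\bar B_j(z_{ij})\rangle=g_{ij}(y^2)+O(\delta^{3/2})\qquad(|y|\le\sqrt\delta).\tag{13}$$

*Proof.* By Lemmas 6 and 7, Lemma 1 applies with $L=C\delta^{-33}$ and $H=C\delta^{-5}$. It gives maps $A_i(t,t')$ and $B_j(\beta,\beta')$, with error $2\varepsilon L=O(\delta^2)$.

Draw $\beta$ and $t'$ independently as in subsection 4.2, and put

$$\bar A_i(y)=\mathbb E_a\,A_i\big(t[y,a,\beta],\,t'\big),\qquad \bar B_j(z)=\mathbb E_{\omega'}\,B_j\big(\beta,\ \beta[z,\omega',t']\big).$$

By Lemma 4(b), every pair that occurs in $\langle\bar A_i(y),\bar B_j(z)\rangle$ satisfies $\rho=\rho'=0$ and has the prescribed values $y$ and $z$. So Lemma 7 gives (13) for every outcome of $\beta,t'$. The trace bound is inherited from $B_j$.

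Apply Lemma 5 to $A_i(\cdot,t')/R$ with $t'$ fixed, and to $B_j(\beta,\cdot)/H$ with $\beta$ fixed. It follows that

$$\sum_{i=1}^N\sum_{k=0}^{15}\int_{-1}^1\Big(R^{-2}\|\bar A_i^{(k)}(s)\|^2+H^{-2}\|\bar B_i^{(k)}(s)\|^2\Big)\,ds$$

has expectation at most $CN$. Fix an outcome for which it is at most $CN$.

On an interval, the supremum norm of a vector-valued function is bounded by a constant times the sum of the $L^2$ norms of the function and its derivative. Hence $\|\bar A_i^{(k)}\|\le CR\sqrt N$ and $\|\bar B_j^{(k)}\|\le CH\sqrt N$ for $k\le14$. Together with (11) and $N\le\delta^{-1/4}$, this is (12). ∎

We need one classical fact; see [14]. *If a real symmetric matrix polynomial $P(y)$ of degree at most $2k$ is positive semidefinite for all $y\in\mathbb R$, then $P=G^TG$ for a real, possibly rectangular, matrix polynomial $G$ of degree at most $k$.*

*Proof of Theorem 2.* Let $\Lambda=C\delta^{-1/4}$ be the bound for $\bar A_i$ in (12), and put

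$$P_i(y)=\sum_{k=0}^{13}\bar A_i^{(k)}(0)\frac{y^k}{k!}+3\Lambda y^{14}I .$$

For $|y|\le1$, Taylor's theorem gives

$$0\preceq P_i(y)-\bar A_i(y)\preceq4\Lambda y^{14}I.\tag{14}$$

For $|y|\ge1$, the sum in the definition of $P_i$ has norm at most $3\Lambda y^{14}$. So $P_i\succeq0$ on $\mathbb R$, and $P_i=G_i^TG_i$ with $\deg G_i\le7$.

Write $G_i(y)=U_i(y^2)+yV_i(y^2)$, and put $J_i=V_i^TV_i$. The even part of $P_i(y)$ is $Q_i(y^2)$, where

$$Q_i(\eta)=U_i(\eta)^TU_i(\eta)+\eta J_i(\eta).\tag{15}$$

The polynomial $J_i$ has degree at most 6 and is positive semidefinite for all real $\eta$, including negative ones. By Lagrange interpolation, the coefficients of $G_i$ have norm at most $C\max_{|y|\le1}\|G_i(y)\|$. Therefore

$$\|J_i(\eta)\|\le C\max_{|y|\le1}\operatorname{trace}P_i(y)\le CR\Lambda\le C\delta^{-3/8}\qquad(|\eta|\le1).\tag{16}$$

We define the multipliers by

$$\lambda_{ij}=\langle J_i(\eta_{ij}),\bar B_j(z_{ij})\rangle\ \ge0 .$$

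*The matrix $(\lambda_{ij})$ is diagonally dominant.* By (12) and (14), replacing $\bar A_i$ by $P_i$ in (13) costs $O(\delta^{-1/4}\delta^{7}\delta^{-5})=O(\delta^{7/4})$. Averaging over $\pm y$, we get

$$\langle Q_i(\eta),\bar B_j(z_{ij})\rangle-g_{ij}(\eta)=O(\delta^{3/2})\qquad(0\le\eta\le\delta).$$

The left-hand side is a polynomial in $\eta$ of degree at most 7. By interpolation, the same estimate holds on $[-\delta,\delta]$ with a larger constant. We may therefore put $\eta=\eta_{ij}$. Dropping the nonnegative contribution of $U_i^TU_i$ in (15), we obtain, for small $\delta$,

$$z_{ij}(z_{ij}-2\delta)\,\lambda_{ij}\le z_{ij}-\tfrac32\delta.\tag{17}$$

For $i=j$ we have $z_{ii}=\delta$. The factor on the left is negative, and (17) gives

$$\lambda_{ii}\ge\frac1{2\delta}.$$

For $i\ne j$ we have $z_{ij}\ge26\delta$, and (17) gives $\lambda_{ij}\le2/z_{ij}$. Hence

$$\sum_{j\ne i}\lambda_{ij}\le\frac{4}{25\delta}\sum_{l\ge1}\frac1{l^2}<\frac1{3\delta}.$$

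*The matrix $(\lambda_{ij})$ is close to one of rank $O(R^2)$.* Let $\tilde B_j$ be the Taylor polynomial of $\bar B_j$ of degree 13 at the origin, and put

$$\tilde\lambda_{ij}=\langle J_i(\eta_{ij}),\tilde B_j(z_{ij})\rangle .$$

By (12), (16), and $z_{ij}\le\sqrt\delta$,

$$|\tilde\lambda_{ij}-\lambda_{ij}|\le C\delta^{-3/8}\,\delta^{-41/8}\,\delta^7=C\delta^{3/2}.$$

Since $N\le\delta^{-1/4}$, the matrix $(\tilde\lambda_{ij})$ is still strictly diagonally dominant. Its rank is therefore $N$.

On the other hand, expand $J_i(z(z-2\delta))=\sum_{k=0}^{12}J_{ik}z^k$ and $\tilde B_j(z)=\sum_{l=0}^{13}B_{jl}z^l$. Then

$$\tilde\lambda_{ij}=\sum_{k=0}^{12}\sum_{l=0}^{13}\langle J_{ik},B_{jl}\rangle\,z_{ij}^{\,k+l}.$$

For fixed $k,l$, the matrix with entries $\langle J_{ik},B_{jl}\rangle$ has rank at most $R^2$. The matrix with entries $z_{ij}^{k+l}$ has rank at most 51, because each column is a polynomial of degree at most 50 in $i$. Rank is submultiplicative under entrywise products, so

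$$N\le13\cdot14\cdot51\,R^2 .$$

Thus $R\ge c\,\delta^{-1/8}=c\,\varepsilon^{-1/280}$, and the theorem follows. ∎

## 5. Two quadratic constraints

We normalize the first constraint to be the unit ball. The second one need not be convex.

THEOREM 9. *Let $g(x)=x^TGx+g_1^Tx+g_0$ with $G$ symmetric, and let*

$$F=\{x\in\mathbb R^n:\ |x|^2\le1,\ g(x)\le0\}.$$

*Assume that*

(a) *$g$ takes both positive and negative values on the unit sphere;*

(b) *for some $\theta\in\mathbb R$, the matrix $G-\theta I$ has at least 66 positive and 66 negative eigenvalues.*

*Then $\sigma(F,\varepsilon)\ge c\,\varepsilon^{-1/280}$ for some $c>0$ and all $0<\varepsilon\le1$. The same holds if one or both inequalities are replaced by equations.*

*Proof.* Choose a circle on the sphere that passes through points where $g$ has opposite signs. On this circle, $g$ is a nonzero trigonometric polynomial of degree at most two. It has at most four zeros, counted with multiplicity, and at least two zeros of odd multiplicity. So it has a simple zero $p$.

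The gradients of $|x|^2$ and $g$ are then independent at $p$. Near $p$, the equations $|x|=1$ and $g(x)=0$ define a submanifold $M\subset F$ of codimension two, and

$$\operatorname{dist}(x,M)\le C\big(\big|1-|x|^2\big|+|g(x)|\big).$$

Hence $h=C(1-|x|^2-g)$ satisfies (2).

The quadratic $g_\theta=g-\theta(|x|^2-1)$ vanishes on $M$. With $\nu=-\nabla g_\theta(p)$, this reads

$$\nu^T(x-p)=(x-p)^T(G-\theta I)(x-p)\qquad(x\in M).$$

So $\mathrm{II}_\nu$ is the restriction of $G-\theta I$ to $T$. Restricting to codimension two loses at most two eigenvalues of each sign, and Theorem 2 applies. ∎

Condition (b) holds whenever $n\ge132$ and no eigenvalue of $G$ has multiplicity $n-130$ or more. In particular, it holds for almost all $G$ in these dimensions. Some condition of this kind is needed, since two balls have an exact relaxation [9]. Condition (a) says that the two boundaries cross. Theorem 9 and Remark 1 together give

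$$\log\sigma(F,\varepsilon)=\Theta(\log(1/\varepsilon))\qquad(\varepsilon\to0)$$

for every instance that satisfies (a) and (b).

REMARK 2. *For such an instance, add $K$ linear or second-order cone cuts of bounded dimension to any fixed semidefinite relaxation. If the cuts are chosen before the objective, the remaining error is at least $cK^{-280}$. So no such scheme converges geometrically. The theorem does not restrict methods that choose cuts or branches after seeing the objective.*

## 6. Consequences for graph partitioning

Let $m=(m_1,\dots,m_k)^T$ be a vector of positive integers with sum $n$, and let $\mathbf 1$ denote a vector of ones. The feasible set of the spectral relaxation for partitions with these sizes is

$$F_m=\{X\in\mathbb R^{n\times k}:\ X^TX=\operatorname{Diag}(m),\ X\mathbf 1=\mathbf 1,\ X^T\mathbf 1=m\}.$$

The case $k=3$ is the model of [19, 24]. The case $k=n$ is the projected orthogonal relaxation of the quadratic assignment problem.

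COROLLARY 10. *If $k=2$, then $F_m$ has an exact relaxation of size $n$. If $k\ge3$ and $n\ge67$, then $\sigma(F_m,\varepsilon)\ge c\,\varepsilon^{-1/280}$ for $0<\varepsilon\le1$, where $c>0$ depends on $m$.*

*Proof.* Let the columns of $V$ and $W$ be orthonormal bases of the orthogonal complements of $\mathbf 1\in\mathbb R^n$ and $(\sqrt{m_1},\dots,\sqrt{m_k})^T$, respectively. As in [26], the map

$$Z\mapsto\tfrac1n\mathbf 1m^T+VZW^T\operatorname{Diag}(m)^{1/2}$$

is an affine isomorphism from $M=\{Z\in\mathbb R^{(n-1)\times(k-1)}:Z^TZ=I\}$ onto $F_m$. For $k=2$ the set $M$ is a sphere, and the S-lemma applies.

Let $k\ge3$. The manifold $M$ lies on a sphere, which we may rescale to radius one. Fix a point of $M$ whose first two columns are $e_1,e_2$. For $Z\in M$ with first two columns $Z_1,Z_2$,

$$2e_2^T(Z_2-e_2)-2e_1^T(Z_1-e_1)=|Z_1-e_1|^2-|Z_2-e_2|^2 .$$

So $\tau\mapsto|\tau_1|^2-|\tau_2|^2$ is a second fundamental form, where $\tau_1,\tau_2$ are the first two columns of a tangent matrix.

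Rotations of $e_1$ toward vectors orthogonal to both $e_1$ and $e_2$ generate a tangent subspace of dimension $n-3\ge64$ on which this form is positive definite. Rotations of $e_2$ likewise generate one on which it is negative definite. Now apply Theorem 2 with $F=M$ and $h=0$. ∎

REMARK 3. *General objectives arise from the sign constraints considered in [24]. Put $x=\operatorname{vec}(X)$. Since $\mathbf 1^Tx=n$ on $F_m$, every quadratic agrees there with a form $\langle D,xx^T\rangle$. Adding a multiple of the all-ones matrix to $D$ changes this form by a constant. Hence, for any fixed graph, every quadratic on $F_m$ equals, up to a constant, the cut objective minus $\langle D',xx^T\rangle$ for an entrywise nonnegative $D'$. These are exactly the Lagrangians of the constraints $xx^T\ge0$.*

Povh and Rendl also use the cone of completely positive matrices, that is, sums of matrices $xx^T$ with $x\ge0$. For this cone there is no comparable barrier, as a routine application of Burer's theorem [8] shows.

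PROPOSITION 11. *Let $F\ne\emptyset$ be compact and defined by finitely many quadratic inequalities. If the semidefinite cone is replaced by the completely positive cone, then for $0<\varepsilon\le1/2$ the set $F$ has a relaxation with error $\varepsilon$ and order $O(\log^2(1/\varepsilon))$.*

*Proof.* We may assume $F=\{x:g_l(x)\le0\text{ for all }l\}\subset[0,1]^n$. Let $F_K$ be the set of points of this cube that have $K$ binary digits per coordinate and satisfy $g_l\le C2^{-K}$ for all $l$. For suitable $C$, rounding any point of $F$ gives a point of $F_K$.

Let $Q$ be the Minkowski sum of $\operatorname{conv}\{(x,xx^T):x\in F_K\}$ and a centered cube of side $C2^{-K}$. For large enough $C$, the set $Q$ contains $(x,xx^T)$ for every $x\in F$. By the Łojasiewicz inequality [5, section 2.6], there is $\mu\in(0,1]$ such that

$$\operatorname{dist}(x,F)\le C\max_l\max(g_l(x),0)^\mu\qquad(x\in[0,1]^n).$$

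So optimizing over $Q$ has error $O(2^{-\mu K})$, and $K=O(\log(1/\varepsilon))$ suffices.

Introduce binary variables for the digits and their pairwise products, and continuous variables for the added cube. The products and the conditions on the $g_l$ are then enforced by linear inequalities. With slack variables, $Q$ becomes an affine image of the convex hull of a bounded set

$$\{\xi\ge0:\ A\xi=b,\ \xi_i\in\{0,1\}\text{ for }i\in I\}$$

in $O(K^2)$ variables, where the linear constraints imply $\xi_i\le1$ for $i\in I$. By [8], the convex hull of such a set is a projection of an affine section of the completely positive cone whose order is one more than the number of variables. ∎

## 7. Conclusions

One ellipsoidal constraint can be convexified exactly by a small semidefinite program. We have shown that a second constraint, if it crosses the first and satisfies the eigenvalue condition of Theorem 9, makes every objective-independent semidefinite relaxation exponentially large in the number of correct digits. The problem itself remains solvable in polynomial time. The same obstruction shows that, from 67 vertices on, the equivalence of spectral and semidefinite bounds in [24] has no efficient extension to general quadratic objectives, even an approximate one.

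We have not optimized the exponent $1/280$ or the threshold 64. Two questions remain open. The smoothing argument needs many dimensions, so it says nothing about two ellipsoids in small dimension, or about the case where $G-\theta I$ has small rank. Also, our bounds are for a fixed feasible set. We do not know whether two ellipsoids admit relaxations whose size is polynomial in $n$ and $1/\varepsilon$ simultaneously.

## REFERENCES

[1] K. M. Anstreicher, *Kronecker product constraints with an application to the two-trust-region subproblem*, SIAM J. Optim., 27 (2017), pp. 368–378.

[2] K. Anstreicher and H. Wolkowicz, *On Lagrangian relaxation of quadratic matrix constraints*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 41–55.

[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[4] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

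[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] M. Bodirsky, M. Kummer, and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312, 2022.

[7] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015), pp. 179–199.

[8] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program., 120 (2009), pp. 479–495.

[9] S. Burer, *A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints*, Math. Program., 211 (2025).

[10] S. Burer and K. M. Anstreicher, *Second-order-cone constraints for extended trust-region subproblems*, SIAM J. Optim., 23 (2013), pp. 432–451.

[11] S. Burer and K. M. Anstreicher, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017, 2026.

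[12] S. Burer and K. Park, *A strengthened SDP relaxation for quadratic optimization over the Stiefel manifold*, arXiv:2208.03125, 2022.

[13] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization 1984, SIAM, Philadelphia, 1985, pp. 71–82.

[14] M.-D. Choi, T.-Y. Lam, and B. Reznick, *Real zeros of positive semidefinite forms. I*, Math. Z., 171 (1980), pp. 1–26.

[15] H. Fawzi, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Comm. Math. Phys., 386 (2021), pp. 1319–1335.

[16] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Found. Comput. Math., 19 (2019), pp. 259–296.

[17] S. Gharibian, C. Hecht, and D. Rudolph, *Semidefinite extension complexity of the separable set, with applications to approximate disentanglers*, arXiv:2609.09033, 2026.

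[18] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[19] C. Helmberg, F. Rendl, B. Mohar, and S. Poljak, *A spectral approach to bandwidth and separator problems in graphs*, Linear and Multilinear Algebra, 39 (1995), pp. 73–90.

[20] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300, 2026.

[21] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, pp. 567–576.

[22] OpenAI, *Exponential PSD rank of positively shifted matching matrices*, preprint, github.com/openai/math, 2026.

[23] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[24] J. Povh and F. Rendl, *A copositive programming approach to graph partitioning*, SIAM J. Optim., 18 (2007), pp. 223–241.

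[25] A. A. Razborov, *Quantum communication complexity of symmetric predicates*, Izv. Math., 67 (2003), pp. 145–159.

[26] F. Rendl and H. Wolkowicz, *A projection technique for partitioning the nodes of a graph*, Ann. Oper. Res., 58 (1995), pp. 155–179.

[27] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[28] E. M. Stein, *Harmonic Analysis*, Princeton University Press, Princeton, NJ, 1993.

[29] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[30] Z. Zhou, H. Chen, and Y. Xia, *The quadratic convex hull of real $3\times2$ Stiefel matrices*, arXiv:2611.40901, 2026.

[31] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578, 2026.
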